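# Hyperbolic Polynomials for All Monotone Boolean Functions, and Exponential Gaps between Hyperbolic and Semidefinite Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every nonconstant monotone Boolean function of $n$ variables, we construct a hyperbolic polynomial of degree $n(n+1)/2+1$ in $n+1$ variables. Its cone equals the hypograph of the associated max-min function on the nonnegative orthant, up to a factor that depends only on $n$. It follows that a tropical polyhedral cone in dimension $n$ that has a finite point and uses $M$ distinct coefficients is the valuation of a hyperbolicity cone of degree $O(n^3M^3)$, however many inequalities define it. Allowing projections, we get a similar result for regular signed tropical polyhedra. In contrast, for almost all monotone functions, every projected spectrahedron with the same valuation has size $2^{\Omega(n)}$. Hence the tropical analogue of the generalized Lax conjecture cannot hold with a polynomial size bound. We also show that some matroid base polytopes in $\mathbb{R}^N$ have exact hyperbolic lifts of size $O(N)$ but need semidefinite lifts of size $2^{\Omega(\sqrt N)}$. The size of a hyperbolic lift is its degree plus its dimension, and the hard instances are obtained by counting.

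**Keywords:** Hyperbolicity cones, Tropical geometry, Extended formulations, Spectrahedra, Monotone Boolean functions

**AMS Subject Classification:** 90C25, 14T05, 14P10, 90C22

## 1. INTRODUCTION

Hyperbolic programming contains semidefinite programming, and a basic problem of convex algebraic geometry is to measure the difference between the two. Recent preprints construct hyperbolicity cones that are not spectrahedral (OpenAI, 2026a), and even ones that are not projections of spectrahedra (OpenAI, 2026b). On the other hand, the cones of strictly hyperbolic polynomials are spectrahedral (Kummer and Netzer, 2026). These results concern the existence of a representation. For polyhedra a representation always exists, and the question is how large it must be; see Fawzi et al. (2022) for a survey. Raghavendra et al. (2019) proved exponential lower bounds for spectrahedral representations of hyperbolicity cones without projections. To our knowledge, no superpolynomial gap between hyperbolic and semidefinite lifts was known for polytopes.

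A coarser comparison comes from tropical geometry, where a convex set over a non-Archimedean field is replaced by its image under the valuation. This was done for polyhedra by Develin and Yu (2007), and for spectrahedra and their projections by Allamigeon et al. (2019, 2020). Skomra (2022, Theorem 18) showed that, under a regularity assumption, each facet of a tropicalized hyperbolicity cone is described by a tropical equation of degree at most two, as for spectrahedra. He asked whether every signed valuation of a hyperbolicity cone is also that of a spectrahedron (ibid., Problem 20).

We show that the two classes are exponentially far apart once size is taken into account. Hyperbolic polynomials of degree $O(n^2)$ realize all max-min functions of $n$ variables (Theorem 4). So the facets are locally restricted, but low degree allows a doubly exponential number of ways to assemble them. We deduce that tropical polyhedra with few distinct coefficients have small hyperbolic representations (Theorems 6 and 7), and that small projected spectrahedra cannot reproduce them (Theorem 8). Our examples are tropical polyhedra, so they do not bear on Skomra's question without a size bound. Finally, we prove an exponential gap for exact lifts of real polytopes (Theorem 9).

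The construction closest to ours is due to Amini and Brändén (2018). They encode a uniform hypergraph in a stable polynomial by adding squared monomials to a product of two elementary symmetric polynomials. This handles one layer of the Boolean lattice. Our new step is to treat all layers at once, using monotonicity to compensate the bad poles of each layer with the next one. The quadratic degree was suggested by the polymatroids of Csirmaz (1997). For polytopes, we use a higher-degree form of the hyperbolic cubics of Saunderson (2019), together with the convex hull formulation of Balas (1998). The lower bounds are counting arguments in the tradition of Goldberg and Jerrum (1995), Rothvoß (2013), and Briët et al. (2015).

Our polynomials can have exponentially many terms. We do not claim that they can be evaluated efficiently.

## 2. PRELIMINARIES

### 2.1 Puiseux series

Let $\mathbb{K}$ be the real closed field of absolutely convergent generalized real Puiseux series in a large parameter $t$. The valuation $\mathsf{val}\colon\mathbb{K}\to\mathbb{T}=\mathbb{R}\cup\{-\infty\}$ returns the leading exponent, with $\mathsf{val}(0)=-\infty$. We put $t^{-\infty}=0$. The signed valuation $\mathsf{sval}\colon\mathbb{K}\to\mathbb{T}_\pm$ also records the sign. Thus an element $\xi\in\mathbb{T}_\pm$ has a modulus $|\xi|\in\mathbb{T}$ and, if $|\xi|$ is finite, a sign. Both maps act on vectors coordinatewise.

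We identify $\mathbb{T}_\pm$ topologically with $\mathbb{R}$ through $\xi\mapsto\operatorname{sign}(\xi)\exp|\xi|$. A subset of $\mathbb{T}_\pm^n$ is *regular* if it is the closure of its interior.

### 2.2 Tropical polyhedra

For $\alpha=(a,i)\in\mathbb{R}\times[n]$ and $\xi\in\mathbb{T}^n$, put $\tau_\alpha(\xi)=a+\xi_i$. We call $a$ the *coefficient* of this term. Tropical *linear* and *quadratic* inequalities are, respectively,

$$\max_{\alpha\in L}\tau_\alpha\leqslant\max_{\beta\in R}\tau_\beta,\qquad 2\max_{\alpha\in L}\tau_\alpha\leqslant\max_{\beta\in R}\tau_\beta+\max_{\beta'\in R'}\tau_{\beta'},$$

where $L,R,R'$ are finite sets and $\max\emptyset=-\infty$. Finitely many linear inequalities define a *tropical polyhedral cone*. The tropical Metzler spectrahedral cones of Allamigeon et al. (2020) are defined by inequalities of both kinds.

A *signed tropical halfspace* is given by a set $I\subset\{0,\dots,n\}$ not contained in $\{0\}$, with coefficients $a_i\in\mathbb{R}$ and signs $\sigma_i$ for $i\in I$. At a point $\xi\in\mathbb{T}_\pm^n$, its $i$th term has modulus $a_i+|\xi_i|$ and sign $\sigma_i\operatorname{sign}(\xi_i)$. Here $\xi_0$ is positive and has modulus $0$. The point belongs to the halfspace if the largest modulus of a positive term is at least the largest modulus of a negative term. The interior is given by the strict inequality (Loho and Skomra, 2022, Lemma 2.4).

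### 2.3 Max-min functions

**Definition 1.** An *up-set* on $[n]$ is a family $\mathcal{U}$ of subsets of $[n]$ that is closed under taking supersets, contains $[n]$, and does not contain $\emptyset$. Its *max-min function* is

$$G_{\mathcal U}(x)=\max_{I\in\mathcal U}\min_{i\in I}x_i .$$

Up-sets correspond to nonconstant monotone Boolean functions. The function $G_{\mathcal U}$ is defined over any totally ordered set, and $G_{\mathcal U}(x)\geqslant\theta$ holds if and only if $\{i\colon x_i\geqslant\theta\}\in\mathcal U$. It commutes with $\mathsf{val}$ on nonnegative series. Given a nonempty family of nonempty sets $R_j\subset[n]$, we have

$$\min_j\max_{i\in R_j}x_i=G_{\mathcal U}(x),\tag{1}$$

where $\mathcal U$ consists of the sets that meet every $R_j$.

### 2.4 Hyperbolicity cones and lifts

Let $\mathbb{F}$ be $\mathbb{R}$ or $\mathbb{K}$. A homogeneous polynomial $P$ over $\mathbb{F}$ is *hyperbolic* with respect to $u$ if $P(u)>0$ and, for every $x$, all roots of $\lambda\mapsto P(x+\lambda u)$ lie in $\mathbb{F}$. Its *hyperbolicity cone* consists of the points $x$ for which none of these roots is positive. We use the following facts from Gårding (1959) and Renegar (2006). They pass from $\mathbb{R}$ to $\mathbb{K}$ by Tarski's principle.

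**Lemma 2.** The hyperbolicity cone is closed and convex. Its interior is the semialgebraically connected component of $\{P\neq0\}$ that contains $u$. The polynomial $P$ is hyperbolic with respect to every interior point, with the same cone.

In particular, preimages under linear maps whose image meets the interior are hyperbolicity cones. So are finite intersections with a common interior point, for which the degrees add.

**Definition 3.** A *lift* of $S\subset\mathbb{F}^n$ is a representation

$$S=\{x\colon\exists y\in\mathbb{F}^m,\ \Lambda(x,y)\in C\}$$

with $\Lambda$ affine. It is a *hyperbolic lift of size $d+q$* if $C\subset\mathbb{F}^q$ is the hyperbolicity cone of a polynomial of degree $d$. It is a *semidefinite lift of size $s$* if $C$ is the cone of positive semidefinite matrices of order $s$.

When several hyperbolic constraints are imposed, their sizes add. A linear inequality has size two, and a semidefinite lift of size $s$ is a hyperbolic lift of size $O(s^2)$.

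## 3. MAIN RESULTS

### 3.1 Monotone functions

Let $e_k$ be the $k$th elementary symmetric polynomial in $x_1,\dots,x_n$, with $e_0=1$. Write $x^I=\prod_{i\in I}x_i$ and $\mathbf 1=(1,\dots,1)$. Given an up-set $\mathcal U$, define

$$S_k(x)=\sum_{I\in\mathcal U,\ |I|=k}(x^I)^2,\qquad \varphi_{\mathcal U}=\sum_{k=1}^n n^{3k}\,\frac{S_k}{e_{k-1}\,e_k},\tag{2}$$

$$P_{\mathcal U}(x,z)=e_1(x)\cdots e_n(x)\,\bigl(\varphi_{\mathcal U}(x)-z\bigr).$$

Then $P_{\mathcal U}$ is a homogeneous polynomial of degree $n(n+1)/2+1$ with integer coefficients.

**Theorem 4.** For every up-set $\mathcal U$ on $[n]$, the polynomial $P_{\mathcal U}$ is hyperbolic with respect to $(\mathbf 1,0)$. Over both $\mathbb{R}$ and $\mathbb{K}$, its hyperbolicity cone $C_{\mathcal U}$ satisfies

$$\{(x,z)\colon x\geqslant0,\ z\leqslant G_{\mathcal U}(x)\}\subset C_{\mathcal U}\subset\{(x,z)\colon x\geqslant0,\ z\leqslant n^{3n+1}G_{\mathcal U}(x)\}.\tag{3}$$

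The point $(\mathbf 1,\frac12)$ is interior to $C_{\mathcal U}$. Hence $C_{\mathcal U}\cap\{z\geqslant0\}$ is the hyperbolicity cone of $zP_{\mathcal U}$. By (3), its valuation is the tropical polyhedral cone

$$X_{\mathcal U}=\{(\xi,\zeta)\in\mathbb{T}^{n+1}\colon\zeta\leqslant G_{\mathcal U}(\xi)\}.$$

**Example 5.** Let $n=2$ and $G_{\mathcal U}(x)=\max(x_1,x_2)$. Then

$$\varphi_{\mathcal U}=8\,\frac{x_1^2+x_2^2}{x_1+x_2}+64\,\frac{x_1x_2}{x_1+x_2}=8(x_1+x_2)+48\,\frac{x_1x_2}{x_1+x_2}.$$

The first layer alone is convex on the positive quadrant, and the second layer makes the sum concave. In general, each layer corrects the preceding one in this way.

### 3.2 Tropical polyhedra

In the next two theorems, the bounds do not depend on the number of defining inequalities.

**Theorem 6.** Let $X\subset\mathbb{T}^n$ contain a point of $\mathbb{R}^n$. Suppose that $X$ is defined by finitely many tropical inequalities whose coefficients take at most $M\geqslant1$ distinct values.

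(1) If all inequalities are linear, then $X$ is the valuation of a hyperbolicity cone in $\mathbb{K}^n_{\geqslant0}$ of degree $O(n^3M^3)$.

(2) If they are linear or quadratic, then $X$ is the valuation of a subset of $\mathbb{K}^n_{\geqslant0}$ with a hyperbolic lift of size $O(n^5M^5)$.

The regular intersections of finitely many signed tropical halfspaces are signed valuations of polyhedra (see Skomra, 2022, Theorem 10). They also have small hyperbolic representations.

**Theorem 7.** Let $X\subset\mathbb{T}_\pm^n$ be regular. Suppose that $X$ is an intersection of finitely many signed tropical halfspaces whose coefficients take at most $M\geqslant1$ distinct values. Then $X$ is the signed valuation of a set with a hyperbolic lift of size $O(n^3M^3)$.

### 3.3 Projected spectrahedra

The following lower bound allows projections and arbitrary coefficients in $\mathbb{K}$. It also ignores signs and points with an infinite coordinate.

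**Theorem 8.** There is an absolute constant $c>0$ such that the following holds for a proportion of the up-sets $\mathcal U$ on $[n]$ that tends to $1$ as $n\to\infty$. If $S\subset\mathbb{K}^{n+1}$ satisfies

$$\mathsf{val}(S)\cap\mathbb{R}^{n+1}=X_{\mathcal U}\cap\mathbb{R}^{n+1},$$

then every semidefinite lift of $S$ has size greater than $2^{cn}$.

Thus some hyperbolicity cones in $n+1$ variables, of degree $n(n+1)/2+2$ and defined over $\mathbb{Z}$, do not share their tropicalization with any projected spectrahedron of size $2^{o(n)}$.

### 3.4 Polytopes

We now turn to exact lifts over $\mathbb{R}$. Let $n\geqslant2$ and $k=\lfloor n/2\rfloor$, and let $\mathcal B$ be any family of $k$-subsets of $[n]$. Put $E=[n]\times[8n]$, $N=|E|=8n^2$, and $r=8nk$. Write $x(F)=\sum_{f\in F}x_f$.

The sets $I\times[8n]$ with $I\in\mathcal B$ have $r$ elements, and any two of them share at most $r-2$. They are therefore the non-bases of a sparse paving matroid of rank $r$ on $E$ (Oxley, 2011). By Edmonds (1970), the convex hull of the incidence vectors of its bases is

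$$\mathcal P_{\mathcal B}=\{x\in[0,1]^E\colon x(E)=r,\ \ x(I\times[8n])\leqslant r-1\ \text{ for all } I\in\mathcal B\}.$$

We also consider the truncated hypersimplex

$$\mathcal Q_{\mathcal B}=\{y\in[0,1]^n\colon y([n])=k,\ \ y(I)\leqslant k-\tfrac1{8n}\ \text{ for all } I\in\mathcal B\}.$$

**Theorem 9.** For every $\mathcal B$, the polytopes $\mathcal P_{\mathcal B}$ and $\mathcal Q_{\mathcal B}$ have hyperbolic lifts of sizes $O(N)$ and $O(n)$, respectively. There is an absolute constant $c>0$ such that, for a proportion of the families $\mathcal B$ that tends to $1$ as $n\to\infty$, every semidefinite lift of either polytope has size greater than $2^{cn}=2^{\Omega(\sqrt N)}$.

In particular, doubly exponentially many 0/1 polytopes have hyperbolic lifts of linear size. We leave open whether all of them have small lifts.

**Problem 10.** Does every 0/1 polytope in $\mathbb{R}^N$ have a hyperbolic lift of size polynomial in $N$?

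## 4. PROOFS

### 4.1 Proof of Theorem 4

The statement is a first-order sentence over $\mathbb{Z}$, so it suffices to prove it over $\mathbb{R}$. We write $\varphi,P,G$ for $\varphi_{\mathcal U},P_{\mathcal U},G_{\mathcal U}$. We use the identity

$$\frac{d}{d\lambda}e_j(y+\lambda\mathbf 1)=(n-j+1)\,e_{j-1}(y+\lambda\mathbf 1).\tag{4}$$

It shows that $e_j(y+\lambda\mathbf 1)$ is a positive multiple of the $(n-j)$th derivative of $\prod_i(y_i+\lambda)$. If the $y_i$ are pairwise distinct, then all these polynomials have simple real roots, and two consecutive ones have no common root.

**Lemma 11.** Let $y\in\mathbb{R}^n$ have pairwise distinct coordinates, and suppose that $e_k(y)=0$ for some $1\leqslant k\leqslant n-1$. Then $e_{k-1}(y)e_{k+1}(y)<0$ and

$$\frac{S_k(y)}{|e_{k-1}(y)|}\leqslant n^3\,\frac{S_{k+1}(y)}{|e_{k+1}(y)|}.$$

*Proof.* Let $m$ be the $(k+1)$th largest of $|y_1|,\dots,|y_n|$. Let $\mu_1,\dots,\mu_{k+1}$ be the roots of $q(\lambda)=e_{k+1}(y+\lambda\mathbf 1)$. At least $n-k$ roots of $\prod_i(y_i+\lambda)$ lie in $[-m,m]$. By Rolle's theorem, applied $n-k-1$ times, some $\mu_j$ lies in this interval.

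By (4) we have $q'(0)=0$, so $q(0)\neq0$. In particular $m>0$. Differentiating $q'/q=\sum_j(\lambda-\mu_j)^{-1}$ at zero gives

$$(n-k)(n-k+1)\,\frac{e_{k-1}(y)}{e_{k+1}(y)}=\frac{q''(0)}{q(0)}=-\sum_j\frac1{\mu_j^2}\leqslant-\frac1{m^2}.$$

This proves the claim on signs, and also

$$|e_{k+1}(y)|\leqslant n^2m^2\,|e_{k-1}(y)|.\tag{5}$$

For each $I\in\mathcal U$ with $|I|=k$, choose $j\notin I$ with $|y_j|\geqslant m$. The set $I'=I\cup\{j\}$ belongs to $\mathcal U$, and $(y^{I'})^2\geqslant m^2(y^I)^2$. A given $I'$ arises from at most $k+1\leqslant n$ sets $I$. Therefore

$$m^2S_k(y)\leqslant n\,S_{k+1}(y).\tag{6}$$

Combining (5) and (6) proves the lemma. ∎

*Step 1: hyperbolicity.* Fix $x\in\mathbb{R}^n$ with pairwise distinct coordinates, and put $g(\lambda)=\varphi(x+\lambda\mathbf 1)$. Each summand in (2) contributes only simple real poles to $g$. Since $S_n=e_n^2$, the last summand is $n^{3n}e_n/e_{n-1}$. So every pole comes from a zero of one of $e_1,\dots,e_{n-1}$.

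Let $\lambda_0$ be real and $y=x+\lambda_0\mathbf 1$. Let $K$ be the set of $k\in[n-1]$ with $e_k(y)=0$. It contains no two consecutive integers, and each $k\in K$ affects only the summands with indices $k$ and $k+1$. By (4), the residue of $g$ at $\lambda_0$ is

$$\sum_{k\in K}\frac{n^{3k}}{(n-k+1)\,e_{k-1}(y)}\left(\frac{S_k(y)}{e_{k-1}(y)}+n^3\,\frac{S_{k+1}(y)}{e_{k+1}(y)}\right).$$

By Lemma 11, the two denominators inside the parentheses have opposite signs, and the second fraction dominates the first in absolute value. So every term of this sum is nonpositive.

Since $\varphi$ is homogeneous of degree one, $g(\lambda)/\lambda\to\varphi(\mathbf 1)>0$ as $\lambda\to\infty$. Hence

$$g(\lambda)=\varphi(\mathbf 1)\lambda+b-\sum_j\frac{r_j}{\lambda-\lambda_j},\qquad b,\lambda_j\in\mathbb{R},\quad r_j\geqslant0.$$

For nonreal $\lambda$, we obtain

$$\operatorname{Im}g(\lambda)=\operatorname{Im}\lambda\cdot\Bigl(\varphi(\mathbf 1)+\sum_j\frac{r_j}{|\lambda-\lambda_j|^2}\Bigr)\neq0.$$

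The factors $e_k(x+\lambda\mathbf 1)$ have only real roots. So, for every real $z$, the polynomial $\lambda\mapsto P(x+\lambda\mathbf 1,z)$ has only real roots. Its leading coefficient is the constant $P(\mathbf 1,0)>0$. By continuity of roots, the conclusion extends to all $x\in\mathbb{R}^n$.

*Step 2: the cone.* The set $U=\{(x,z)\colon x>0,\ z<\varphi(x)\}$ is open and connected, and it contains $(\mathbf 1,0)$. The polynomial $P$ is positive on $U$. It is divisible by $e_n$, again because $S_n=e_n^2$. At a boundary point of $U$, either $e_n(x)=0$, or $x>0$ and $z=\varphi(x)$. In both cases $P$ vanishes. Thus $U$ is a connected component of $\{P\neq0\}$, and $C_{\mathcal U}$ is its closure.

*Step 3: comparison with $G$.* Let $x>0$. If $I\in\mathcal U$, $|I|=k$, and $i\in I$, then $e_{k-1}(x)\geqslant x^I/x_i$. Hence $x^I/e_{k-1}(x)\leqslant\min_{i\in I}x_i\leqslant G(x)$, and

$$\frac{S_k(x)}{e_{k-1}(x)e_k(x)}\leqslant G(x)\sum_{|I|=k}\frac{x^I}{e_k(x)}=G(x).$$

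Summing over $k$ gives $\varphi(x)\leqslant n^{3n+1}G(x)$.

Conversely, put $\theta=G(x)$, $I=\{i\colon x_i\geqslant\theta\}\in\mathcal U$, and $k=|I|$. The set $I$ indexes the $k$ largest coordinates, the smallest of which is $\theta$. Therefore $e_k(x)\leqslant n^kx^I$ and $e_{k-1}(x)\leqslant n^{k-1}x^I/\theta$. The term of (2) that corresponds to $I$ is then at least $\theta$.

We have shown that $G\leqslant\varphi\leqslant n^{3n+1}G$ on the open orthant. Since $G$ is continuous, taking closures gives (3). ∎

### 4.2 Proof of Theorem 6

Let $\Gamma$ be a set of $M$ reals containing all coefficients. Put $\mathcal T=\Gamma\times[n]$ and $\nu=|\mathcal T|=nM$. For $\alpha=(a,i)\in\mathcal T$, define the linear form $w_\alpha(x)=t^ax_i$, so that $\mathsf{val}(w_\alpha(x))=\tau_\alpha(\mathsf{val}(x))$. We discard the inequalities whose left side is empty. Since $X$ has a finite point, the remaining ones have nonempty right sides.

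(1) Denote the inequalities by $(L_j,R_j)$. For each $\alpha\in\bigcup_jL_j$, formula (1) gives an up-set $\mathcal U_\alpha$ on $\mathcal T$ such that

$$G_{\mathcal U_\alpha}(w)=\min_{j\colon\alpha\in L_j}\ \max_{\beta\in R_j}w_\beta.\tag{7}$$

Then $\xi\in X$ if and only if $\tau_\alpha(\xi)\leqslant G_{\mathcal U_\alpha}(\tau(\xi))$ for all these $\alpha$. Let

$$C=\{x\in\mathbb{K}^n_{\geqslant0}\colon(w(x),\tfrac12w_\alpha(x))\in C_{\mathcal U_\alpha}\text{ for all these }\alpha\}.$$

Positive real constants have valuation zero, so the second inclusion in (3) gives $\mathsf{val}(C)\subset X$. If $\xi\in X$, then the point $x=(t^{\xi_i})_i$ satisfies $w_\alpha(x)\leqslant G_{\mathcal U_\alpha}(w(x))$. The first inclusion in (3) shows that $x\in C$.

When $\xi$ is finite, the factor $\frac12$ places each $(w(x),\frac12w_\alpha(x))$ in the interior of $C_{\mathcal U_\alpha}$. By Lemma 2, $C$ is the hyperbolicity cone of

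$$x_1\cdots x_n\prod_\alpha P_{\mathcal U_\alpha}\bigl(w(x),\tfrac12w_\alpha(x)\bigr).$$

This polynomial has degree $O(\nu^3)$.

(2) A linear inequality is a quadratic one with $R'=R$. Introduce variables $y_{\beta\beta'}$ indexed by $\mathcal T^2$. Impose $x\geqslant0$ and the $2\times2$ matrix inequalities expressing $y_{\beta\beta'}^2\leqslant w_\beta(x)w_{\beta'}(x)$. Define up-sets $\mathcal U_\alpha$ on $\mathcal T^2$ as in (7), with $R_j\times R_j'$ in place of $R_j$, and impose $(y,w_\alpha(x))\in C_{\mathcal U_\alpha}$.

For every solution, $\xi=\mathsf{val}(x)$ satisfies $2\,\mathsf{val}(y_{\beta\beta'})\leqslant\tau_\beta(\xi)+\tau_{\beta'}(\xi)$. Together with (3), this gives $\xi\in X$. Conversely, a point $\xi\in X$ lifts to $x_i=t^{\xi_i}$ and $y_{\beta\beta'}=t^{(\tau_\beta(\xi)+\tau_{\beta'}(\xi))/2}$. The size is dominated by at most $\nu$ constraints of degree $O(\nu^4)$. ∎

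### 4.3 Proof of Theorem 7

Introduce variables $y\in\mathbb{K}^n$. Put $u_{i,+}=x_i+y_i$ and $u_{i,-}=y_i$ for $i\in[n]$, and put $x_0=u_{0,+}=1$ and $u_{0,-}=0$. Then $x_i=u_{i,+}-u_{i,-}$ for all $i$.

With $\Gamma$ as above, let $\mathcal T=\Gamma\times\{0,\dots,n\}\times\{+,-\}$ and $\nu=|\mathcal T|$. Define $w_{(a,i,\sigma)}=t^au_{i,\sigma}$. To the $j$th halfspace, with data $(a_i,\sigma_i)_{i\in I}$, associate the nonempty sets

$$R_j=\{(a_i,i,\sigma_i)\colon i\in I\},\qquad L_j=\{(a_i,i,-\sigma_i)\colon i\in I\}.$$

Define $\mathcal U_\alpha$ by (7), and put $\kappa=(n+1)\nu^{3\nu+1}$. Let $S$ be the set of $x$ for which some $y$ satisfies

$$w\geqslant0,\qquad (w,\kappa w_\alpha)\in C_{\mathcal U_\alpha}\quad\text{for all }\alpha\in\textstyle\bigcup_jL_j.$$

This is a hyperbolic lift of size $O(\nu^3)$.

Suppose that $x\in S$. By (3), we have $(n+1)w_\alpha\leqslant\max_{\beta\in R_j}w_\beta$ for every $\alpha\in L_j$. As $|L_j|\leqslant n+1$, this yields

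$$\sum_{i\in I}\sigma_it^{a_i}x_i=\sum_{\beta\in R_j}w_\beta-\sum_{\alpha\in L_j}w_\alpha\geqslant0.$$

So no negative summand on the left has a larger valuation than all the positive ones. Hence $\mathsf{sval}(x)$ belongs to the $j$th halfspace, and $\mathsf{sval}(S)\subset X$.

Conversely, let $\xi\in X$. By regularity, we can choose an interior point $\eta$ of $X$ so close to $\xi$ that:

- every coordinate of $\xi$ with finite modulus has the same sign in $\eta$;
- every strict inequality between the moduli of two terms at $\xi$ also holds at $\eta$.

For a large real $\omega$, put

$$x_i=\operatorname{sign}(\xi_i)\,\omega^{|\eta_i|-|\xi_i|}\,t^{|\xi_i|}$$

if $|\xi_i|$ is finite, and $x_i=0$ otherwise. Then $\mathsf{sval}(x)=\xi$. Choose $y$ so that $u_{i,+}$ and $u_{i,-}$ are the positive and negative parts of $x_i$. By (3), it remains to show that $\kappa w_\alpha\leqslant\max_{\beta\in R_j}w_\beta$ whenever $\alpha=(a_i,i,-\sigma_i)\in L_j$.

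We may assume that $w_\alpha>0$. Then the $i$th term of the halfspace is negative at $\xi$ and at $\eta$. As $\eta$ is interior, some term $l$ is positive at $\eta$ and satisfies

$$\delta=(a_l+|\eta_l|)-(a_i+|\eta_i|)>0.$$

By the choice of $\eta$, we have $a_l+|\xi_l|\geqslant a_i+|\xi_i|$, and the $l$th term is positive at $\xi$. Put $\beta=(a_l,l,\sigma_l)\in R_j$. If the last inequality is strict, then $w_\beta/w_\alpha$ has positive valuation. Otherwise $w_\beta/w_\alpha=\omega^\delta$. There are finitely many pairs $(j,\alpha)$, so all these ratios exceed $\kappa$ when $\omega$ is large. Thus $x\in S$. ∎

### 4.4 Proof of Theorem 8

We use two results that hold over every real closed field (Basu et al., 2006, Chapters 7 and 14). In both, $h,d\geqslant2$ and $q,\ell\geqslant1$.

- An existential formula with $h$ polynomials of degree at most $d$, $q$ quantified variables, and $\ell$ free variables is equivalent to a quantifier-free formula with $(hd)^{O(q\ell)}$ polynomials of degree $d^{O(q)}$.
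- A list of $h$ polynomials of degree at most $d$ in $\ell$ variables realizes $(hd)^{O(\ell)}$ sign vectors.

**Lemma 12.** There is an absolute constant $c_0$ with the following property. Let $s\geqslant p\geqslant2$. Fix at most $2^p$ sets $Y_j\subset\mathbb{F}^p$, each defined by at most $3p$ polynomial equations and inequalities of degree at most two. As $S\subset\mathbb{F}^p$ ranges over the sets with a semidefinite lift of size at most $s$, the set $\{j\colon S\cap Y_j\neq\emptyset\}$ takes at most $2^{s^{c_0}}$ values.

*Proof.* After padding with zeros, the lift has the form $A_0+\sum_ix_iA_i+\sum_ly_lB_l\succeq0$ with matrices of order $s$. Only the span of the $B_l$ matters, so we may assume that there are exactly $s^2$ of them. The lift is then specified by $\ell=O(s^4)$ parameters.

The condition $S\cap Y_j\neq\emptyset$ says that there exist $x\in Y_j$, a vector $y$, and a square matrix $Z$ such that the pencil equals $Z^\top Z$. This is an existential formula in the parameters, with $O(s^2)$ quantified variables and $O(s^2)$ polynomials of degree at most two.

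Eliminate the quantifiers for every $j$. In total we obtain $2^{s^{O(1)}}$ polynomials in the parameters, of degree $2^{s^{O(1)}}$. Their signs determine which sets $Y_j$ meet $S$, and they realize $2^{s^{O(1)}}$ sign vectors. ∎

For $I\subset[n]$, let $Y_I\subset\mathbb{K}^{n+1}$ be defined by

$$x_i^2>0\ \ (i\in[n]),\qquad x_i^2\leqslant t^{-8}\ \ (i\notin I),\qquad z^2\geqslant t^{-4}.$$

Let $S$ be as in Theorem 8. We claim that $S$ meets $Y_I$ if and only if $I\in\mathcal U$.

If $I\in\mathcal U$, then $X_{\mathcal U}$ contains the point with $\zeta=0$, $\xi_i=0$ on $I$, and $\xi_i=-5$ elsewhere. Its preimages in $S$ belong to $Y_I$. Conversely, a point of $S\cap Y_I$ has a finite valuation $(\xi,\zeta)$ with $G_{\mathcal U}(\xi)\geqslant\zeta\geqslant-2$. The set $\{i\colon\xi_i\geqslant-2\}$ then belongs to $\mathcal U$ and is contained in $I$. So $I\in\mathcal U$.

Take $c=1/(2c_0)$. By Lemma 12, for large $n$, at most $2^{2^{n/2}}$ up-sets admit such a set $S$ with a semidefinite lift of size at most $2^{cn}$. On the other hand, any family of $\lfloor n/2\rfloor$-subsets becomes an up-set after adding all larger subsets. This gives at least $2^{2^n/(n+1)}$ up-sets, and the theorem follows. ∎

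### 4.5 Proof of Theorem 9

We first show that one hyperbolic constraint can cut off any prescribed set of vertices of the cube. Let $\mathbf 1_I$ denote the incidence vector of $I$.

**Lemma 13.** For every family $\mathcal B$ of subsets of $[n]$, there is a hyperbolicity cone $D\subset\mathbb{R}^{n+2}$ of degree $2n$ such that the set

$$W=\{y\in[0,1]^n\colon(\cos\tfrac{\pi}{4n},1,y)\in D\}$$

contains $\mathbf 1_I$ for all $I\notin\mathcal B$, and $\|y-\mathbf 1_I\|_1\geqslant\frac1{4n}$ for all $y\in W$ and $I\in\mathcal B$.

*Proof.* For $(h,y)\in\mathbb{R}\times\mathbb{R}^n$, define a Euclidean norm $\rho$ and a form $Q$ by

$$\rho^2=\frac1n\sum_{i=1}^n\bigl(y_i^2+(h-y_i)^2\bigr),\qquad Q=\sum_{I\in\mathcal B}\ \prod_{i\in I}y_i^2\prod_{i\notin I}(h-y_i)^2.$$

The inequality of arithmetic and geometric means gives

$$0\leqslant Q\leqslant\prod_{i=1}^n\bigl(y_i^2+(h-y_i)^2\bigr)\leqslant\rho^{2n}.$$

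Let $T_{2n}$ be the Chebyshev polynomial, so that $T_{2n}(\cos\theta)=\cos2n\theta$. Since $T_{2n}$ is even,

$$H(\lambda,h,y)=\rho^{2n}\,T_{2n}(\lambda/\rho)-Q$$

is a homogeneous polynomial of degree $2n$, with $H(1,0,0)>0$. For $b\in[-1,1]$, the polynomial $T_{2n}-b$ has only real roots. Hence $H$ is hyperbolic with respect to $(1,0,0)$. Its cone is $D=\{\lambda\geqslant\gamma(h,y)\}$, where $\gamma(0)=0$ and otherwise

$$\gamma=\rho\,\cos\Bigl(\frac1{2n}\arccos\frac{Q}{\rho^{2n}}\Bigr).$$

The function $\gamma$ is positively homogeneous and satisfies $\gamma\leqslant\rho$. It is convex by Lemma 2.

At the point $(1,\mathbf 1_I)$ we have $\rho=1$. If $I\notin\mathcal B$, then $Q=0$ there, so $\gamma=\cos\frac\pi{4n}$ and $\mathbf 1_I\in W$.

If $I\in\mathcal B$, then $Q=1$ and $\gamma=\rho$ at this point. Any subgradient of $\gamma$ there is also a subgradient of $\rho$, so it equals the gradient of $\rho$. For $y\in[0,1]^n$, this gives

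$$\gamma(1,y)\geqslant\frac1n\Bigl(\sum_{i\in I}y_i+\sum_{i\notin I}(1-y_i)\Bigr)=1-\frac1n\|y-\mathbf 1_I\|_1.$$

For $y\in W$, the concavity of the sine on $[0,\pi/8]$ now yields

$$\|y-\mathbf 1_I\|_1\geqslant n\Bigl(1-\cos\frac\pi{4n}\Bigr)=2n\sin^2\frac\pi{8n}\geqslant\frac2n\sin^2\frac\pi8>\frac1{4n}.\qquad∎$$

The set $W$ may have a curved boundary. We hide the curved part by taking the convex hull with a polytope that does not depend on $\mathcal B$.

Let $\iota\colon\mathbb{R}^n\to\mathbb{R}^E$ be given by $\iota(y)_{ij}=y_i$, and put $W_k=\{y\in W\colon y([n])=k\}$. Let $\mathcal P_0$ be the base polytope associated with the family of all $k$-subsets of $[n]$. We claim that

$$\mathcal P_{\mathcal B}=\operatorname{conv}\bigl(\mathcal P_0\cup\iota(W_k)\bigr).\tag{8}$$

Each vertex of $\mathcal P_{\mathcal B}$ is a vertex of $\mathcal P_0$ or has the form $\iota(\mathbf 1_I)$ with $|I|=k$ and $I\notin\mathcal B$. This proves one inclusion. For the other, we have $\mathcal P_0\subset\mathcal P_{\mathcal B}$. If $y\in W_k$ and $I\in\mathcal B$, then

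$$2\bigl(k-y(I)\bigr)=\|y-\mathbf 1_I\|_1\geqslant\frac1{4n}.$$

So $8n\,y(I)\leqslant r-1$, and $\iota(y)\in\mathcal P_{\mathcal B}$. This proves (8).

To express (8) as a lift, introduce variables $h,\theta\in\mathbb{R}$ and $y,v\in\mathbb{R}^n$. Write $x'=x-\iota(y)$ and $h'=1-h$, and impose

$$0\leqslant y_i\leqslant h,\qquad y([n])=kh,\qquad(h\cos\tfrac\pi{4n},h,y)\in D,$$

$$0\leqslant x'_{ij}\leqslant h',\qquad x'(E)=rh',$$

$$v_i\geqslant0,\qquad v_i\geqslant\sum_jx'_{ij}-\theta,\qquad k\theta+\sum_iv_i\leqslant(r-1)h'.$$

The first line says that $(h,y)=0$, or that $h>0$ and $y\in hW_k$. By linear programming duality, the third line is solvable in $(\theta,v)$ exactly when the $k$ largest row sums of $x'$ add up to at most $(r-1)h'$. So the last two lines say that $h'\geqslant0$ and $x'\in h'\mathcal P_0$.

By (8), this system is a lift of $\mathcal P_{\mathcal B}$. It has $O(N)$ linear constraints and one hyperbolic constraint of size $3n+2$. Moreover, $\mathcal Q_{\mathcal B}=\iota^{-1}(\mathcal P_{\mathcal B})$. When $x$ lies in the image of $\iota$, the quantity $x'_{ij}$ does not depend on $j$, and only $O(n)$ distinct constraints remain. This proves both upper bounds.

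For the lower bound, a $k$-subset $I$ satisfies $\mathbf 1_I\in\mathcal Q_{\mathcal B}$ if and only if $I\notin\mathcal B$. Apply Lemma 12 to the singletons $\{\mathbf 1_I\}$, with $c=1/(2c_0)$. For large $n$, at most $2^{2^{n/2}}$ families $\mathcal B$ give a polytope $\mathcal Q_{\mathcal B}$ with a semidefinite lift of size at most $2^{cn}$. The total number of families is at least $2^{2^n/(n+1)}$. Finally, composing with $\iota$ turns a semidefinite lift of $\mathcal P_{\mathcal B}$ into one of $\mathcal Q_{\mathcal B}$ of the same size. ∎
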